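# Instrumental variable estimation of the proportional hazards model with a continuous treatment: identification and the minimax rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the proportional hazards model with an endogenous treatment, under rank invariance and an independent instrument. The treatment and the covariates are bounded but otherwise arbitrary, the baseline hazard is unspecified, and there is no model for the first stage. We show that the hazard ratios are identified under a relevance condition that a binary instrument can meet, even when the baseline hazard is not identified. We then find the optimal rate of estimation. If the baseline hazard and the selection mechanism have smoothness $s>0$, a three-step estimator converges at rate $n^{-2s/(4s+1)}$, for any fixed number of regressors. With a smaller bandwidth it is asymptotically normal, with an explicit variance estimator. For a continuous treatment, no estimator converges uniformly faster on any neighbourhood of any smooth model, whatever the instrument. In particular, the parametric rate is not uniformly attainable. With finitely many equally spaced doses, by contrast, a binary instrument yields the parametric rate outside an explicit algebraic set of models.

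## 1 Introduction

The proportional hazards (PH) model of Cox (1972) owes much of its success to one fact: with exogenous regressors, hazard ratios can be estimated at rate $n^{-1/2}$ without specifying the baseline hazard. This paper asks what remains of that fact when the treatment is confounded and an instrumental variable (IV) is available.

Tedesco, Beyhum and Van Keilegom (2023) placed this problem within the IV quantile regression (IVQR) model of Chernozhukov and Hansen (2005). Their presmoothing estimator recovers the whole structural quantile function nonparametrically and then fits the PH model to it. They obtain the parametric rate for a discrete treatment, an instrument with as many values as the treatment, and one covariate. Their method needs the nonparametric model to be identified and well posed. It therefore cannot handle a continuous dose, exposure or benefit level, least of all when the instrument is a randomized assignment or a genotype.

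We treat that case and obtain three results. First, the hazard ratios are identified from early failures, without a completeness condition. Second, they can be estimated at rate
$$n^{-2s/(4s+1)},$$
where $s$ is the smoothness of the baseline hazard and of the law of the treatment as a function of the unobserved rank. This is the usual rate for a function with $2s$ derivatives, although only $s$ are assumed. Third, this rate is optimal on every neighbourhood of every smooth model with a continuous treatment. We also show that having fewer instrument values than treatment values does not by itself cause this loss.

The estimator has three steps.

1. Estimate the regression coefficients from the failures in a window of length $h$ near the origin. The error is of order $h^s$.
2. Estimate the Taylor coefficients of the baseline hazard at the origin by a triangular recursion.
3. Correct the first estimate with a score that is nearly insensitive to every perturbation of the baseline hazard. The bias falls to order $h^{2s}$.

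The last step is the main one. Constructing such a score normally means solving an ill-posed equation, which need not have a solution. Under proportional hazards, the terms of the expansion of this equation at the origin are convolutions in logarithmic time. They commute, so Cramer's rule gives a score without inverting any operator.

Several literatures are related to ours. IV estimators of hazard ratios under other restrictions on the confounding, or for subpopulations, are given by Bijwaard and Ridder (2005), MacKenzie et al. (2014), Martinussen et al. (2019), Kianian et al. (2021) and Wang et al. (2023). Continuous endogenous regressors in hazard and transformation models have been handled by control functions (Vanhems and Van Keilegom, 2019; Liu, 2023) or by completeness conditions (Chiappori et al., 2015; Florens and Sokullu, 2017). Torgovitsky (2015) and D'Haultfœuille and Février (2015) identify the effect of a continuous treatment with a discrete instrument when the first stage is monotone in a scalar unobservable. We use none of these restrictions. General IV theory gives the parametric rate under conditions on an unknown operator (Chen and Pouzo, 2009; Severini and Tripathi, 2012), and Chen et al. (2019) stress how hard it is to know whether such conditions hold. Our lower bound shows that, in the present model, no conditions can deliver that rate uniformly on a neighbourhood.

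We also borrow several ideas. The use of short durations comes from the mixed PH model with exogenous regressors (Elbers and Ridder, 1982; Horowitz, 1999; Ridder and Woutersen, 2003), for whose Weibull version Ishwaran (1996) found optimal rates. Our first step is a local form of the exponential IV moment of Mullahy (1997). Orthogonal scores are standard (Chernozhukov et al., 2018). Eliminating an unknown input by commuting two convolutions is the cross-relation device of blind channel identification (Xu et al., 1995). The observation that a small oscillating perturbation destroys completeness underlies Canay et al. (2013). To our knowledge, the rate, the score that attains it and the lower bound are new.

Sections 2 and 3 contain the model and the identification result. Section 4 defines the estimator, and Section 5 states the main theorems. The proofs are in the Appendix.

## 2 Model

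### 2.1 The duration model

Let $Z$ be the treatment, $X$ the exogenous covariates and $V=(Z,X)\in\mathbb R^d$. We write $W$ for all the exogenous variables, so that $W$ contains both the instrument and $X$. The potential duration $T(v)$ has hazard
$$\lambda_0(t)\exp(v^\top\beta_0).$$
The baseline hazard is positive on an interval $[0,\bar t)$, and $\Lambda_0(t)=\int_0^t\lambda_0$ maps this interval onto $\mathbb R_+$. Rank invariance means that the unit exponential variable $\Lambda_0(T(v))\exp(v^\top\beta_0)$ does not depend on $v$. We call it the rank and denote it by $Q$. With $T=T(V)$, the only consequence of this structure that we use is the following.

**Assumption 1.** The variable $Q=\Lambda_0(T)\exp(V^\top\beta_0)$ is unit exponential and independent of $W$. Moreover $\|V\|\le M$, and $\beta_0$ lies in a known compact set $\mathcal B$ with nonempty interior.

This is the IVQR model with structural quantile function $\varphi(v,u)=\Lambda_0^{-1}(-\log(1-u)e^{-v^\top\beta_0})$. Endogeneity is dependence between $Z$ and $Q$.

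The duration is censored by a variable $C>0$. We observe $n$ independent copies of $(Y,\delta,V,W)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. Let $G(t|v,w)=P(C\ge t|V=v,W=w)$, and fix $t_0>0$.

**Assumption 2.** $T$ and $C$ are independent given $(V,W)$, and $G(t_0|v,w)\ge1/M$ for all $(v,w)$.

### 2.2 Smoothness at the origin

Let $\mu_q$ be the law of $(V,W)$ given $Q=q$. Fix $s>0$, and let $p$ be the largest integer strictly smaller than $s$.

**Assumption 3.** There are numbers $l_k$ and signed measures $\nu_k$ such that, for $t,q\in[0,t_0]$,
$$\Big|\lambda_0(t)-\sum_{k=0}^pl_kt^k\Big|\le Mt^s,\qquad \Big\|e^{-q}\mu_q-\sum_{k=0}^pq^k\nu_k\Big\|_{TV}\le Mq^s .$$
Moreover $|l_k|\le M$, $\|\nu_k\|_{TV}\le M$ and $l_0\ge1/M$.

No smoothness in $v$ or $w$ is required. For example, let $Z$ be any function of $W$ and of an unobservable $U$ of any dimension, with $(U,Q)$ independent of $W$. The second expansion then holds if the density of $Q$ given $U$ is $s$-Hölder near zero, uniformly in $U$. The assumption does exclude hazards that vanish or explode at zero, and selection that degenerates as $q\to0$, as under a Gaussian copula.

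**Notation.** We write $E_0$ and $\operatorname{Cov}_0$ for moments under $\mu_0=\nu_0$. By Assumption 1, $W$ has its population law under $\mu_0$. We write $\mu(f)=\int f\,d\mu$ and $\eta=V^\top\beta_0$. For a matrix of full column rank, $D^+=(D^\top D)^{-1}D^\top$.

## 3 Identification

Let $g(W)$ be a chosen vector of instrument functions, and put $g_c=g-Eg(W)$.

**Assumption 4.** $\|g\|\le M$, and $\|\operatorname{Cov}_0(g(W),e^{-V^\top\theta})\|\ge\|\theta\|/M$ whenever $\|\theta\|\le\operatorname{diam}\mathcal B$.

Letting $\theta\to0$ shows that the singular values of $\operatorname{Cov}_0(g(W),V)$ are at least $1/M$. This is the rank condition of two-stage least squares, at $Q=0$. We denote by $\mathcal P$ the class of models that satisfy Assumptions 1–4 for given $(s,M,t_0,\mathcal B,g)$.

**Theorem 3.1.** *Under Assumptions 1–4, $\beta_0$ is identified. It is the only zero in $\mathcal B$ of*
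$$\beta\mapsto\lim_{t\downarrow0}\frac1tE\big[\delta I(Y\le t)g_c(W)e^{-V^\top\beta}\big]=l_0\operatorname{Cov}_0\big(g(W),e^{-V^\top(\beta-\beta_0)}\big).\tag{3.1}$$

The next lemma gives primitive conditions.

**Lemma 3.1.** *Assumption 4 holds for some $M$ in each of the following cases.*

*(i) $Z$ is scalar and $W=(W_1,X)$, where $W_1$ is binary, $e(X)=P(W_1=1|X)\in(0,1)$, and $\operatorname{Var}(X)$ is nonsingular. Under $\mu_0$, the law of $Z$ given $(W_1=1,X)$ stochastically dominates its law given $(W_1=0,X)$, and the two differ with positive probability. Here $g(W)=(W_1-e(X),X)$. If $e$ is constant, one may take $g(W)=W$.*

*(ii) $W$ is a bounded vector, $E_0[V|W]$ has nonsingular variance, and $E_0[e^{-V^\top\theta}|W]$ is nonconstant for each $\theta\ne0$. Here $g$ consists of the monomials up to a sufficiently high degree.*

Case (i) covers a continuous treatment with a monotone binary instrument. Case (ii) covers a discrete treatment and non-collinear regressors when the matrix of treatment probabilities given the instrument, $X$ and $Q=0$ is invertible. Tedesco et al. (2023) require this invertibility on an interval of ranks that includes zero.

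## 4 Estimation

We correct for censoring by inverse probability weighting, as Beyhum et al. (2024) do for linear IVQR. Let $\hat G$ estimate $G$ and let $h$ be a bandwidth. For a function $f$ of $(T,V,W)$, put
$$\hat Ef=\frac1{nh}\sum_{i=1}^n\frac{\delta_iI(Y_i\le\sqrt h)}{\hat G(Y_i|V_i,W_i)}f(Y_i,V_i,W_i).$$
Let $\hat g=g-n^{-1}\sum_ig(W_i)$. Choose kernels $K_0,\dots,K_p\in C_c^\infty(0,1)$ with $\int K_k(u)u^j\,du=I(j=k)$ for $0\le j\le p$. A bump function multiplied by suitable polynomials will do.

### 4.1 Naïve approach

A kernel version of (3.1) has bias of order $h^s$ and standard deviation of order $(nh)^{-1/2}$, which gives the rate $n^{-s/(2s+1)}$. It uses the independence of $Q$ and $W$ only in the limit $Q\to0$. Our procedure starts from this estimator and then exploits independence over the whole window.

### 4.2 The estimation procedure

**Step 1: Preliminary estimator of $\beta_0$.** For $k=0,\dots,p$, let $\hat\pi_k(f)=h^{-k}\hat E[K_k(T/h)f(V,W)]$. Take
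$$\tilde\beta\in\arg\min_{\beta\in\mathcal B}\big\|\hat\pi_0(\hat g\,e^{-V^\top\beta})\big\|,\qquad\tilde\eta=V^\top\tilde\beta .$$

**Step 2: Preliminary estimator of $\Lambda_0$.** For $k=1,\dots,p+1$ in turn, define $\tilde c_k$ by
$$\sum_{j=1}^k\frac{\hat\pi_{j-1}(e^{-k\tilde\eta})}{j}\sum_{\substack{i_1+\dots+i_j=k\\ i_1,\dots,i_j\ge1}}\tilde c_{i_1}\cdots\tilde c_{i_j}=\frac{(-1)^{k-1}}{k!}.\tag{4.1}$$
The unknown $\tilde c_k$ appears only in the term $j=1$, and linearly. Let $\tilde\Lambda$ be the Taylor polynomial of degree $p+1$ at zero of the inverse of $x\mapsto\sum_k\tilde c_kx^k$. The rescaled log-rank $R=\log(Q/h)$ is estimated by
$$\tilde R=\log(\tilde\Lambda(T)/h)+\tilde\eta .$$

**Step 3: Orthogonal correction.** Let $\hat m_k(f)=\hat E[K_k(e^{\tilde R})f(V,W)]$. For $0\le j\le k\le p$, define operators on functions of a real variable by
$$(\hat N_{kj}f)(u)=\hat m_{k-j}\big(e^{k\tilde\eta}f(u+\tilde\eta)\big),\qquad(\hat H_kf)(u)=\hat m_k\big(\hat g\,e^{k\tilde\eta}f(u+\tilde\eta)\big).\tag{4.2}$$
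Set $\hat N_{kj}=0$ for $j>k$. These operators are convolutions, so they commute, and the matrix $\hat N=(\hat N_{kj})$ has a determinant and an adjugate. Vector-valued functions are treated coordinatewise. Fix $a_0\in C_c^\infty(\mathbb R)$ with $\int a_0=1$, and put
$$\hat a=(\det\hat N)a_0,\qquad\hat b_j=\sum_{k=0}^p(\operatorname{adj}\hat N)_{jk}\hat H_ka_0,\qquad\hat b(u)=\sum_{j=0}^pe^{ju}\hat b_j(u).\tag{4.3}$$
The score is
$$\hat\psi(r,w)=\hat g(w)\hat A(r)-\hat B(r),\qquad\hat A(r)=\int_r^\infty e^{-u}\hat a(u)\,du,\quad\hat B(r)=\int_r^\infty e^{-u}\hat b(u)\,du.\tag{4.4}$$
With a prime denoting the derivative in $r$, let
$$\hat S=\hat E\,\hat\psi(\tilde R,W)+\int\hat B(r)\exp(r-he^r)\,dr,\qquad\hat D=-\hat E\big[\hat\psi'(\tilde R,W)V^\top\big].$$
The estimator and its variance estimator are
$$\hat\beta=\tilde\beta+\hat D^+\hat S,\qquad\hat\Omega=\hat D^+\,\hat E\Big[\frac{\hat\psi(\tilde R,W)\hat\psi(\tilde R,W)^\top}{\hat G(T|V,W)}\Big](\hat D^+)^\top .$$
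With probability tending to one, all these quantities are well defined. Otherwise they are set arbitrarily.

### 4.3 Computation

The only optimization is the smooth $d$-dimensional problem in Step 1. The remaining steps are explicit, and there is no smoothing over $V$ or $W$. For $s\le1$, Steps 2 and 3 use only $\tilde\Lambda(t)=\hat\pi_0(e^{-\tilde\eta})t$, $\hat a=\hat N_{00}a_0$ and $\hat b=\hat H_0a_0$.

## 5 Asymptotic theory

### 5.1 Rate and asymptotic distribution

**Assumption 5.** $h\to0$ and $nh^{2s+1}\ge1$. For every fixed $C_0$,
$$\sup_{t\le C_0h,\,v,\,w}|\hat G(t|v,w)-G(t|v,w)|=o_p\big((nh)^{-1/2}\big).$$

If every subject is followed for some minimum time, $\hat G=1$ qualifies and no censoring model is needed. Any estimator that is uniformly $\sqrt n$-consistent near zero also qualifies. Examples are the Kaplan–Meier estimator under fully independent censoring, and the usual estimator in a PH model for $C$. We do not treat early censoring that depends on continuous regressors in an unrestricted, unknown way.

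**Theorem 5.1.** *Let Assumptions 1–5 hold.*

*(i) $\hat\beta-\beta_0=O_p(h^{2s}+(nh)^{-1/2})$. In particular, for $h=n^{-1/(4s+1)}$,*
$$\hat\beta-\beta_0=O_p\big(n^{-2s/(4s+1)}\big).$$

*(ii) If $nh^{4s+1}\to0$, then $\sqrt{nh}\,\hat\Omega^{-1/2}(\hat\beta-\beta_0)$ converges in distribution to $N(0,I_d)$.*

*Both statements are uniform over any subset of $\mathcal P$ on which Assumption 5 holds uniformly.*

### 5.2 Optimality for a continuous treatment

Let $Z$ be scalar, with values in a compact interval $\mathcal Z$. Let censoring be conditionally independent and follow-up be finite, so that $C\le\tau$. We call a model $P_*$ satisfying Assumption 1 *smooth* if:

- its coefficient $\beta_*$ is interior to $\mathcal B$;
- its baseline hazard $\lambda_*$ is positive and $C^\infty$ on $[0,\tau]$;
- given $W=w$, the pair $(Q,Z)$ has a density $f_*(q,z|w)$ that is $C^\infty$ on $\mathbb R_+\times\mathbb R$, with each derivative bounded on compact sets uniformly in $w$.

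Let $\|f\|_{s,I}$ be the Hölder norm on an interval $I$. It is the sum of the suprema of $|f|,\dots,|f^{(p)}|$ and the $(s-p)$-Hölder constant of $f^{(p)}$. A *neighbourhood* $\mathcal N$ of $P_*$ is specified by $\varsigma>0$, $\bar q<\infty$ and an integer $\ell\ge0$. It consists of the models $(\beta,\lambda,f)$ that satisfy Assumption 1, have $Z\in\mathcal Z$, share with $P_*$ the law of $W$ and the censoring mechanism, and obey
$$\|\beta-\beta_*\|+\|\lambda-\lambda_*\|_{s,[0,\tau]}+\max_{j\le\ell}\sup_{z,w}\|\partial_z^j(f-f_*)(\cdot,z|w)\|_{s,[0,\bar q]}\le\varsigma .$$

**Theorem 5.2.** *Let $\mathcal N$ be any neighbourhood of any smooth model, and let $\beta_z(P)$ be the treatment coefficient under $P$.*

*(i) There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{P\in\mathcal N}P\Big(|\check\beta-\beta_z(P)|\ge c\,n^{-2s/(4s+1)}\Big)\ge\frac13,$$
*where the infimum is over all estimators.*

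*(ii) $\mathcal N$ contains two models with the same law of $(Y,\delta,V,W)$ whose baseline hazards differ on every interval $[0,t]$, $t>0$.*

**Corollary 5.1.** *Let $P_*$ be smooth and satisfy Assumptions 2 and 4. If $\bar q\ge t_0$ and $\varsigma$ is small, then $\mathcal N\subset\mathcal P$ for $M$ large. The minimax rate for $\beta_0$ is then exactly $n^{-2s/(4s+1)}$, on $\mathcal N$ and on every larger subset of $\mathcal P$ on which Assumption 5 holds uniformly for $h=n^{-1/(4s+1)}$.*

Theorem 5.2 allows any instrument, including a continuous or multivariate one. It applies even when the treatment happens to be exogenous under $P_*$. Like any minimax bound, it concerns uniform rates and leaves room for faster convergence at particular models. Part (ii) shows that $\varphi$ cannot be estimated consistently throughout any neighbourhood, so the first step of presmoothing is unavailable here.

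### 5.3 Finitely many doses

A shortage of instrument values alone does not force a slower rate. Suppose that there are no covariates, that $W$ is binary with $g(W)=W$, and that $Z\in\{0,\dots,L\}$. Put
$$p_{wz}=\mu_0(Z=z|W=w),\qquad\Pi_w(x)=\sum_{z=0}^Lp_{wz}x^z .$$
Let $\operatorname{Res}$ be the determinant of the $2L\times2L$ Sylvester matrix, whose rows are the coefficients of $x^j\Pi_w(x)$ for $0\le j<L$ and $w=0,1$.

Let $\hat F(t,z|w)$ be the average of $\delta_iI(Y_i\le t,Z_i=z)/\hat G(Y_i|V_i,W_i)$ over the observations with $W_i=w$. For fixed $q,C_1>0$, let $(\check\xi,\check\beta)$ minimize, over $(\xi_0,\dots,\xi_{2L},\beta)\in[0,C_1]^{2L+1}\times\mathcal B$, the norm of
$$\hat\Psi_{jw}(\xi,\beta)=\frac1q\Big\{\sum_{z=0}^L\hat F(q\xi_{j+z},z|w)-1+\exp(-qe^{-j\beta})\Big\},\qquad0\le j\le L,\ w=0,1 .$$

**Theorem 5.3.** *In this setting, let Assumptions 1–4 hold, let $|\operatorname{Res}|\ge1/M$, and let $\sup_{t\le t_0,v,w}|\hat G-G|=O_p(n^{-1/2})$. There are $q$ and $C_1$, depending only on $(L,s,M,t_0,\mathcal B)$, such that $\check\beta-\beta_0=O_p(n^{-1/2})$. This is uniform whenever the bound on $\hat G$ is.*

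# Appendix

## A Technicalities and notation

In Appendices A and C we argue along an arbitrary sequence of models in $\mathcal P$ satisfying Assumption 5, with constants that do not depend on the model. This gives the asserted uniformity. Put $\sigma=(nh)^{-1/2}$, so that $\sigma\le h^s$ and $n^{-1/2}=o(\sigma)$.

**Lemma A.1.** *Fix $C_0$. As $h\to0$, up to an error of total variation $O(h^{s+1})$:*

*(i) the law of $(Q,V,W)$ on $\{Q\le C_0h\}$ is $\sum_{k\le p}q^k\,dq\,d\nu_k$;*

*(ii) the law of $(T,V,W)$ on $\{T\le C_0h\}$ is $\sum_{k\le p}t^k\,dt\,d\pi_k$, where the $\pi_k$ do not depend on $h$, $\|\pi_k\|_{TV}=O(1)$ and $d\pi_0=l_0e^\eta d\mu_0$.*

*Proof.* Part (i) follows by integrating Assumption 3. Substituting $q=\Lambda_0(t)e^\eta$ gives
$$\sum_k\Lambda_0(t)^k\lambda_0(t)e^{(k+1)\eta}\,dt\,d\nu_k .$$
Each $\Lambda_0^k\lambda_0$ is a polynomial of degree at most $p$ with bounded coefficients, plus $O(t^s)$. Collecting powers of $t$ gives (ii). $\square$

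Call a function of $(T,V,W)$ *local* if it vanishes for $T>C_0h$, for a fixed $C_0$. Let $E_n$ be $\hat E$ with $G$ in place of $\hat G$. Put $\mathbb Gf=E_nf-h^{-1}\int f\,dP$, where $P$ is the law of $(T,V,W)$. We have $P(T\le C_0h)=O(h)$. By Assumption 2, for deterministic local $f$ and large $n$,
$$E[\mathbb Gf]=0,\qquad E|\mathbb Gf|^2\lesssim\sigma^2\|f\|_\infty^2.\tag{A.1}$$
Since $E_nI(T\le C_0h)=O_p(1)$, Assumption 5 gives, simultaneously for all local $f$ with the same $C_0$,
$$|\hat Ef|+|E_nf|\le O_p(1)\|f\|_\infty,\qquad|\hat Ef-E_nf|\le o_p(\sigma)\|f\|_\infty.\tag{A.2}$$
In particular, replacing $\hat g$ by $g_c$ in an average of bounded local functions costs $O_p(n^{-1/2})=o_p(\sigma)$.

## B Proofs of Theorem 3.1 and Lemma 3.1

*Proof of Theorem 3.1.* For bounded $f$, Assumption 2 and Lemma A.1 give
$$E[\delta I(Y\le t)f(V,W)]=\int_0^t\!\!\int G(u|v,w)f\,d\pi_0\,du+o(t).$$
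Since $C>0$, $G(u|v,w)\to1$ as $u\to0$. By dominated convergence the right side is $t\pi_0(f)+o(t)$. This proves (3.1), and Assumption 4 gives uniqueness. $\square$

*Proof of Lemma 3.1.* (i) Write $\theta=(\theta_z,\theta_x)$ and
$$\Delta(z,X)=\mu_0(Z>z|W_1=1,X)-\mu_0(Z>z|W_1=0,X)\ge0 .$$
The first coordinate of the covariance is
$$-\theta_z\,E\Big[e(X)\{1-e(X)\}\exp(-X^\top\theta_x)\int\exp(-z\theta_z)\Delta(z,X)\,dz\Big],$$
whose modulus is at least $c|\theta_z|$. The other coordinates equal $\operatorname{Cov}(X,e^{-X^\top\theta_x})+O(|\theta_z|)$. The derivative of the exponential is bounded below on compact sets, so
$$-\theta_x^\top\operatorname{Cov}(X,e^{-X^\top\theta_x})\ge c\operatorname{Var}(X^\top\theta_x).$$
Hence both $|\theta_z|$ and $\|\theta_x\|$ are bounded by a multiple of the norm of the covariance.

(ii) For a unit vector $u$ and $0<r\le\operatorname{diam}\mathcal B$, let $F_{r,u}=(1-e^{-rV^\top u})/r$, and let $F_{0,u}=V^\top u$. By hypothesis $E_0[F_{r,u}|W]$ is nonconstant. Polynomials are dense in $L^2(W)$, so some monomial has nonzero covariance with $F_{r,u}$. This covariance is continuous in $(r,u)$. By compactness, finitely many monomials give a covariance vector bounded away from zero. $\square$

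## C Proof of Theorem 5.1

### C.1 Lemmas

**Lemma C.1.** *We have $\tilde\beta-\beta_0=O_p(h^s)$. With probability tending to one, $\tilde\Lambda/\Lambda_0\in[1/2,2]$ on $(0,\sqrt h]$. For fixed $C_0$, the function $\rho=\log(\tilde\Lambda/\Lambda_0)$ satisfies*
$$\operatorname*{ess\,sup}_{0<t\le C_0h}\big(|\rho(t)|+t|\rho'(t)|\big)=O_p(h^s).$$

*Proof.* Lemma A.1, the moments of $K_k$, (A.1) and (A.2) give, for bounded deterministic $f$,
$$\hat\pi_k(f)-\pi_k(f)=O_p(h^{s-k}).\tag{C.1}$$
For $k=0$ this holds uniformly over $f=g_ce^{-V^\top\beta}$, $\beta\in\mathcal B$. Indeed, the bias bound and (A.2) are uniform. Expanding the exponential, with $C_2=\max_{\mathcal B}\|\beta\|$,
$$E\sup_\beta\big\|\mathbb G[K_0(T/h)g_ce^{-V^\top\beta}]\big\|\le\sum_{\alpha\in\mathbb N^d}\frac{C_2^{|\alpha|}}{\alpha!}E\big\|\mathbb G[K_0(T/h)g_cV^\alpha]\big\|\lesssim\sigma .$$
The criterion in Step 1 is therefore uniformly within $O_p(h^s)$ of the norm of (3.1). Assumption 4 gives the first claim.

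By Assumption 3, $\Lambda_0^{-1}(x)=\sum_{k=1}^{p+1}c_kx^k+O(x^{s+1})$, where the $c_k$ are the Taylor coefficients of the inverse of $\sum_{k\le p}l_kt^{k+1}/(k+1)$. Lemma A.1, with $q$ in place of $h$, gives
$$1-e^{-q}=P\big(T\le\Lambda_0^{-1}(qe^{-\eta})\big)=\sum_{j=1}^{p+1}\frac1j\int\{\Lambda_0^{-1}(qe^{-\eta})\}^j\,d\pi_{j-1}+O(q^{s+1}).$$
Since $p<s$, we may compare coefficients of $q,\dots,q^{p+1}$. Thus the $c_k$ solve (4.1) with $(\pi,\eta)$ in place of $(\hat\pi,\tilde\eta)$.

The coefficient $\pi_0(e^{-k\eta})$ of $c_k$ is bounded away from zero. By (C.1) and the first claim,
$$\hat\pi_{j-1}(e^{-k\tilde\eta})-\pi_{j-1}(e^{-k\eta})=O_p(h^{s-j+1})=o_p(1).$$
Induction gives $\tilde c_k-c_k=O_p(h^{s-k+1})$. The $k$th coefficient of the inverse series is a smooth function of $c_1>0,c_2,\dots,c_k$. Hence $\tilde\Lambda'(t)=\sum_{k\le p}\tilde l_kt^k$ with $\tilde l_k-l_k=O_p(h^{s-k})$. It follows that $\tilde\Lambda'-\lambda_0$ is $o_p(1)$ on $[0,\sqrt h]$ and $O_p(h^s)$ on $[0,C_0h]$, uniformly. As $l_0\ge1/M$, the remaining claims follow. $\square$

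We work from now on the event in Lemma C.1. Functions of $R$ or $\tilde R$ that vanish for large arguments are then local on $\{T\le\sqrt h\}$. Uniformly on $\{T\le C_0h\}$,
$$\tilde R-R=\rho(T)+V^\top(\tilde\beta-\beta_0)=O_p(h^s).\tag{C.2}$$

Let $m_k=h^k\nu_k$. Define $N,H,a,b_j,b,A,B,\psi$ by (4.2)–(4.4) with $(m_k,\eta,g_c)$ in place of $(\hat m_k,\tilde\eta,\hat g)$. The functions $a,b_j,\hat a,\hat b_j$ are supported in a fixed compact interval. Commutativity and $N\operatorname{adj}N=(\det N)I$ give
$$\sum_{j\le k}N_{kj}b_j=H_ka,\qquad k=0,\dots,p.\tag{C.3}$$
Let $\Theta=\operatorname{diag}(1,h,\dots,h^p)$. Then $N=\Theta N^1\Theta^{-1}$ and $H=\Theta H^1$, where $N^1$ and $H^1$ are built from the $\nu_k$. Consequently $a=O(1)$ and $b_j=O(h^j)$, and likewise for each of their derivatives.

**Lemma C.2 (orthogonality).** *Uniformly over measurable $f$ with $|f|\le1$,*
$$h^{-1}E[\psi'(R,W)f(T)]=O(h^s).$$

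*Proof.* We have $\psi'(r,w)=-e^{-r}\{g_c(w)a(r)-b(r)\}$. Since $R-\eta=\log(\Lambda_0(T)/h)$, we may write $f(T)=\bar f(R-\eta)$ with $|\bar f|\le1$. By Lemma A.1, on bounded ranges of $R$ the law of $(R,V,W)$ is
$$he^r\sum_{k\le p}e^{kr}\,dr\,dm_k+O(h^{s+1}).\tag{C.4}$$
Substitute $r=u+\eta$. Up to $O(h^s)$, the quantity in the lemma equals
$$-\int\bar f(u)\Big[\sum_{k\le p}e^{ku}(H_ka)(u)-\sum_{i,j\le p}e^{(i+j)u}\,m_i\big(e^{(i+j)\eta}b_j(u+\eta)\big)\Big]du .$$
For $k\le p$, the terms with $i+j=k$ sum to $e^{ku}\sum_jN_{kj}b_j$. By (C.3) they cancel the first sum. Each remaining term has bounded support and is $O(h^{i+j})$, with $i+j\ge p+1\ge s$. $\square$

**Lemma C.3.** *$\|\hat a-a\|_{C^1}+\|\hat b-b\|_{C^1}=O_p(h^s)$. Hence $\sup_w\|(\hat\psi-\psi)(\cdot,w)\|_{C^2}=O_p(h^s)$.*

*Proof.* Let $\omega$ be $1$ or a coordinate of $g_c$. Let $[-C_3,C_3]$ contain all values of $V^\top\beta$, $\beta\in\mathcal B$. We claim that
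$$\sup_{\|f\|_{C^1[-C_3,C_3]}\le1}\big|\hat m_k(\omega f(\tilde\eta))-m_k(\omega f(\eta))\big|=O_p(h^s).\tag{C.5}$$
By (A.2) and (C.2), replacing $(\hat E,\tilde R,\tilde\eta)$ by $(E_n,R,\eta)$ costs $O_p(h^s)$. By Lemma A.1, the bias of the resulting average is $O(h^s)$. For its centred part, write
$$f(\eta)=f(-C_3)+\int_{-C_3}^{C_3}f'(x)I(\eta>x)\,dx .$$
The centred part is then bounded, for all $f$ at once, by
$$|\mathbb G[K_k(e^R)\omega]|+\int_{-C_3}^{C_3}|\mathbb G[K_k(e^R)\omega I(\eta>x)]|\,dx .$$
This has expectation $O(\sigma)$ by (A.1), which proves (C.5).

Apply (C.5) to the functions $x\mapsto e^{kx}f^{(i)}(u+x)$. For each $\ell$, simultaneously for all $f$,
$$\|(\hat N_{kj}-N_{kj})f\|_{C^\ell}+\|(\hat H_k-H_k)f\|_{C^\ell}\le O_p(h^s)\|f\|_{C^{\ell+1}} .$$
All these operators have norm $O_p(1)$ on each $C^\ell$. The functions in (4.3) are built from finitely many products of $p+1$ of them applied to $a_0$. Replacing one factor at a time proves the lemma. $\square$

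### C.2 Proof of the theorem

Expand $\hat\psi(R,W)$ around $\tilde R$. By (C.2), (A.2) and Lemma C.3,
$$\hat S=I_1+I_2-\hat D(\tilde\beta-\beta_0)+O_p(h^{2s}),\tag{C.6}$$
where
$$I_1=\hat E\,\hat\psi(R,W)+\int\hat B(r)\exp(r-he^r)\,dr,\qquad I_2=\hat E[\hat\psi'(\tilde R,W)\rho(T)].$$

*The term $I_1$.* The variable $R$ is independent of $W$ and has density $h\exp(r-he^r)$. Therefore $I_1=\mathbb G[g_c\hat A(R)-\hat B(R)]+o_p(\sigma)$. The leading term differs from $\mathbb G\psi$ by
$$\int e^{-u}\Big\{(\hat a-a)(u)\,\mathbb G[g_cI(R\le u)]-(\hat b-b)(u)\,\mathbb G[I(R\le u)]\Big\}du .$$
The integral runs over a fixed compact interval, so it is $O_p(h^s\sigma)$ by Lemma C.3 and (A.1). Thus $I_1=\mathbb G\psi+o_p(\sigma)$.

*The term $I_2$.* Lemmas C.1 and C.3 give $I_2=E_n[\psi'(R,W)\rho(T)]+O_p(h^{2s})$. On the support of $\psi'$ we have $h/C_0\le T\le C_0h$ for some $C_0$. There,
$$\rho(T)=\rho(C_0h)-\int_{h/C_0}^{C_0h}I(T\le t)\rho'(t)\,dt .$$
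Let $U_n(t)=E_n[\psi'(R,W)I(T\le t)]$. By Lemma C.2 and (A.1), $E\|U_n(t)\|\lesssim h^s+\sigma\lesssim h^s$, uniformly in $t$. Lemma C.1 now gives
$$\|E_n[\psi'\rho]\|\le O_p(h^s)\Big\{\|U_n(C_0h)\|+\int_{h/C_0}^{C_0h}\|U_n(t)\|\frac{dt}t\Big\}=O_p(h^{2s}).$$

*The matrix $\hat D$.* Since $N$ is triangular, $\bar a:=\int a=\prod_{k=0}^pE_0e^{k\eta}$. This is bounded and bounded away from zero. Integrating (C.3) for $k=0$ gives $\int b_0=\bar aE_0g_c=0$. By Lemma C.3, (A.1), (A.2), (C.2) and (C.4),
$$\hat D=\iint\{g_ca(r)-b_0(r)\}v^\top\,d\mu_0\,dr+o_p(1)=D+o_p(1),\qquad D=\bar a\operatorname{Cov}_0(g(W),V).$$
The singular values of $D$ are bounded away from zero. Multiplying (C.6) by $\hat D^+$ yields
$$\hat\beta-\beta_0=D^+\mathbb G\psi+O_p(h^{2s})+o_p(\sigma).\tag{C.7}$$
Together with (A.1), this proves (i).

*Normality.* We have $nh\operatorname{Var}(\mathbb G\psi)=\Sigma+O(h)$, where $\Sigma=h^{-1}E[\psi\psi^\top/G(T|V,W)]$ is bounded. We check that $\Omega=D^+\Sigma(D^+)^\top$ has eigenvalues bounded away from zero.

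For a unit vector $u$, let $x=(D^+)^\top u$. Then $1=x^\top Du=\bar a\operatorname{Cov}_0(x^\top g,V^\top u)$, so $\operatorname{Var}(x^\top g)\ge(\bar aM)^{-2}$. Since $G\le1$ and $R$ is independent of $W$,
$$u^\top\Omega u\ge\operatorname{Var}(x^\top g)\int A(r)^2\exp(r-he^r)\,dr .$$
The function $A$ vanishes beyond a fixed point and $\int A(r)e^r\,dr=\bar a$. By the Cauchy–Schwarz inequality, the last integral is bounded away from zero.

The summands of $\sqrt{nh}\,\mathbb G\psi$ are independent, centred and uniformly $O(\sigma)=o(1)$. Lindeberg's theorem gives $\sqrt{nh}\,\Omega^{-1/2}D^+\mathbb G\psi\to N(0,I_d)$. By Lemma C.3, (C.2), (A.1), (A.2) and Assumption 5, $\hat\Omega-\Omega=o_p(1)$. If $nh^{4s+1}\to0$, then $h^{2s}=o(\sigma)$, and (ii) follows from (C.7). $\square$

## D Proofs of Theorem 5.2 and Corollary 5.1

We first move to a nearby model in which one oscillating perturbation of the baseline hazard is invisible to first order. We then use this perturbation to hide a change in $\beta_z$ exactly, except at ranks below $2h$. The construction is carried out for each $w$, which we suppress. All bounds are uniform in $w$.

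### D.1 A nearby model

Three reductions are harmless, because each either shrinks $\mathcal N$ or moves its centre arbitrarily little.

- We assume that $\alpha=\beta_{*,z}\ne0$, and now write $\eta=v^\top\beta_*$.
- We enlarge $\bar q$ so that $\bar q\ge1$ and $\bar q>\Lambda_*(\tau)\sup e^\eta$.
- We fix a nonzero smooth $\chi\ge0$ with support in the interior of $\mathcal Z$, and assume that $f_*\ge c>0$ on $[0,2\bar q+2]\times\operatorname{supp}\chi$. To achieve this, mix $f_*$ with a small amount of $e^{-q}\chi_0(z)$, where $\chi_0$ is a smooth density on $\mathcal Z$ that is positive on $\operatorname{supp}\chi$.

**Lemma D.1.** *There are $\zeta=s+i\omega$ and a smooth density $f_\circ$, arbitrarily close to $f_*$ in the norm defining $\mathcal N$ and bounded below on $[0,2\bar q+2]\times\operatorname{supp}\chi$, such that $\int f_\circ(q,z)\,dz=e^{-q}$ and*
$$\int e^{-\zeta\alpha z}f_\circ(q,z)\,dz=0\qquad(q\le\bar q+1),\tag{D.1}$$
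$$\int\chi(z)\{\operatorname{Re}(xe^{-\zeta\alpha z})\}^2dz\ge c|x|^2\qquad(x\in\mathbb C).\tag{D.2}$$

*Proof.* Consider the Gram matrix of $1$, $\operatorname{Re}e^{-\zeta\alpha z}$ and $\operatorname{Im}e^{-\zeta\alpha z}$ in $L^2(\chi\,dz)$. By the Riemann–Lebesgue lemma, it tends to a positive diagonal matrix as $\omega\to\infty$. This gives (D.2) for large $\omega$. It also gives real functions $\chi_1,\chi_2$, each equal to $\chi$ times a combination of these three functions with bounded coefficients, such that
$$\int\chi_1=\int\chi_2=0,\qquad\int e^{-\zeta\alpha z}\chi_1\,dz=1,\qquad\int e^{-\zeta\alpha z}\chi_2\,dz=i .$$
Their $j$th derivatives are $O(\omega^j)$.

Let $m(q)=\int e^{-\zeta\alpha z}f_*(q,z)\,dz$. Integrating by parts in $z$ shows that $m$ and each of its derivatives are $O(\omega^{-k})$ on compact sets, for every $k$. Let $\vartheta_0$ be a smooth cutoff equal to $1$ on $[0,\bar q+1]$ and to $0$ beyond $2\bar q+2$. For large $\omega$,
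$$f_\circ=f_*-\vartheta_0(\chi_1\operatorname{Re}m+\chi_2\operatorname{Im}m)$$
has all the stated properties. $\square$

We fix $\zeta$ and $f_\circ$ so that $(\beta_*,\lambda_*,f_\circ)$ is within $\varsigma/2$ of the original centre. Constants may depend on these choices. They do not depend on the parameters $\epsilon>0$, which will be small, and $h\in[0,1/2]$.

We use two kinds of bounds, for bounded $q>0$ and $z\in\mathcal Z$:

- $F=\mathcal O(u(q))$ means $|(q\partial_q)^j\partial_z^kF|\le C_{jk}u(q)$ for all $j,k\ge0$;
- $F=\mathcal S(\epsilon)$ means $|\partial_q^j\partial_z^kF|\le C_{jk}\epsilon(1+q^{s-j})$ for all $j,k\ge0$.

Bounds of the first kind multiply. If $F=\mathcal O(u)$ and $F\ge cu$, then $1/F=\mathcal O(1/u)$. Also, $\mathcal O(\epsilon q^s)$ implies $\mathcal S(\epsilon)$.

Since $(1+q^{s-i})(1+q^{s-j})\lesssim1+q^{s-i-j}$, we have $\mathcal S(\epsilon)\mathcal S(1)=\mathcal S(\epsilon)$, and smooth functions of $\mathcal S(1)$ functions are $\mathcal S(1)$. Finally, if $F=\mathcal S(\epsilon)$, then each $\partial_z^kF$ has $s$-Hölder norm $O(\epsilon)$ in $q$. Indeed, its derivatives up to order $p$ are $O(\epsilon)$, and $\int_x^yq^{s-p-1}dq\lesssim(y-x)^{s-p}$.

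### D.2 The first alternative

Let $\phi(u)$ be $\operatorname{Re}u^\zeta$ times a smooth compactly supported cutoff that equals $1$ for $u\le(\bar q+1)\sup e^{-\eta}$. Put $\gamma=\epsilon^2h^{2s}$. Model $P_1$ has parameters
$$\beta_1=\beta_*+(\gamma,0),\qquad\Lambda_1=\Lambda_*\{1+\epsilon\phi(\Lambda_*)\}.$$
For small $\epsilon$, $\Lambda_1$ is a cumulative hazard. On $[0,\tau]$,
$$\lambda_1-\lambda_*=\epsilon\lambda_*\operatorname{Re}\{(1+\zeta)\Lambda_*^\zeta\}.$$
This is $\mathcal S(\epsilon)$ as a function of $t$, because $\Lambda_*(t)/t$ is smooth and positive.

Let $Q_*=\Lambda_*(T)e^\eta$. The rank under $P_1$ is $\kappa(Q_*,Z)$, where
$$\kappa(q,z)=qe^{\gamma z}\{1+\epsilon\phi(qe^{-\eta})\}=q(1+\theta),\qquad\theta=\epsilon\phi+(e^{\gamma z}-1)(1+\epsilon\phi).$$
For small $\epsilon$, $\kappa(\cdot,z)$ is an increasing bijection of $\mathbb R_+$ with $\kappa/q\in[1/2,2]$. The map $(\log q,z)\mapsto(\log\kappa,z)$ and its inverse have bounded derivatives of every positive order. Composition with either therefore preserves the bound $\mathcal O(\epsilon q^s)$.

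We now choose the density of the rank and the treatment under $P_1$ so that $Q_*$ is also nearly exponential. If we used $f_\circ$, the error in the distribution function of $Q_*$ would be
$$J(q)=\int\!\!\int_q^{\kappa(q,z)}f_\circ(r,z)\,dr\,dz=q\!\int\!\theta f_\circ(q,z)\,dz+q^2\!\int\!\theta^2\!\int_0^1(1-t)(\partial_qf_\circ)(q+tq\theta,z)\,dt\,dz .$$
By (D.1), the part $\epsilon\phi$ of $\theta$ contributes nothing to the first term. Also $\theta=\mathcal O(\epsilon q^s+\gamma)$. Hence, for $q\le\bar q+1$,
$$J=\mathcal O(\gamma q+\epsilon^2q^{2s+1}).\tag{D.3}$$
On the same range,
$$\partial_z\kappa=qe^{\gamma z}\big[\gamma(1+\epsilon\phi)-\epsilon\alpha\operatorname{Re}\{\zeta(qe^{-\eta})^\zeta\}\big].$$
For $q\ge h$ we have $\gamma\le\epsilon^2\min(q^s,q^{2s})$. So for $h\le q\le\bar q+1$ and small $\epsilon$, (D.2) and (D.3) give
$$J=\mathcal O(\epsilon^2q^{2s+1}),\qquad\partial_z\kappa=\mathcal O(\epsilon q^{s+1}),\qquad\mathcal E(q):=\int\chi\,(\partial_z\kappa)^2dz\ge c\epsilon^2q^{2s+2}.\tag{D.4}$$

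Let $\vartheta=\mathcal O(1)$ be a smooth cutoff that equals $1$ on $[2h,\bar q]$ and vanishes outside $[h,\bar q+1]$. When $h=0$ there is no cutoff at the left end. Define $\Phi$ by
$$\Phi(\kappa(q,z),z)=\frac{\vartheta(q)J(q)\chi(z)\,\partial_z\kappa(q,z)}{\mathcal E(q)}.\tag{D.5}$$
By (D.4), $\Phi=\mathcal O(\epsilon q^s)$. It is supported in $[0,2\bar q+2]\times\operatorname{supp}\chi$. Put
$$f_1=f_\circ+\partial_z\Phi .$$
For small $\epsilon$ this is nonnegative, and $\int f_1\,dz=e^{-q}$. Thus $P_1=(\beta_1,\lambda_1,f_1)$ satisfies Assumption 1. Since $f_1-f_\circ=\mathcal S(\epsilon)$, we have $P_1\in\mathcal N$ for small $\epsilon$ and all $h$.

**Lemma D.2.** *Under $P_1$, for $0<q\le\bar q$,*
$$P_1(Q_*\le q|W=w)=1-e^{-q}+\{1-\vartheta(q)\}J(q).$$

*Proof.* The left side equals
$$\int\!\!\int_0^{\kappa(q,z)}f_1(r,z)\,dr\,dz=1-e^{-q}+J(q)+\int\!\!\int_0^{\kappa(q,z)}\partial_z\Phi(r,z)\,dr\,dz .$$
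The function $z\mapsto\int_0^{\kappa(q,z)}\Phi(r,z)\,dr$ has compact support, so its derivative integrates to zero. The last term above is therefore $-\int\Phi(\kappa,z)\,\partial_z\kappa\,dz$. By (D.5), this equals $-\vartheta(q)J(q)$. $\square$

It follows that $P_1(Q_*>\bar q|W=w)=e^{-\bar q}$. On $(0,\bar q]$, the conditional density of $Q_*$ is $e^{-q}\{1+\varrho(q)\}$, where $\varrho=e^q\partial_q\{(1-\vartheta)J\}$. By (D.3),
$$|\varrho(q)|\lesssim\gamma\,I(q\le2h).\tag{D.6}$$

### D.3 The second alternative

Under $P_1$, the conditional density of $(Q_*,Z)$ is $\tilde f(q,z)=f_1(\kappa,z)\,\partial_q\kappa$. Let $P_2=(\beta_*,\lambda_*,f_2)$, where
$$f_2(q,z)=\frac{\tilde f(q,z)}{1+\varrho(q)}\quad(q\le\bar q),\qquad f_2(q,z)=e^{\bar q-q}\int_{\bar q}^\infty\tilde f(r,z)\,dr\quad(q>\bar q).$$
Then $\int f_2\,dz=e^{-q}$, so $P_2$ satisfies Assumption 1, with rank $Q_*$.

We check that $P_2\in\mathcal N$. Both $\theta$ and $\partial_q\kappa-1=\theta+q\partial_q\theta$ are $\mathcal S(\epsilon)$. So is
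$$f_\circ(\kappa,z)-f_\circ(q,z)=q\theta\int_0^1(\partial_qf_\circ)(q+tq\theta,z)\,dt,$$
and so is $(\partial_z\Phi)(\kappa,z)=\mathcal O(\epsilon q^s)$. Hence $\tilde f-f_\circ=\mathcal S(\epsilon)$. Integrating over $z$ gives $\varrho=\mathcal S(\epsilon)$. Therefore $f_2-f_\circ=\mathcal S(\epsilon)$ on $(0,\bar q]$, and $P_2\in\mathcal N$ for small $\epsilon$ and all $h$.

### D.4 Conclusion

If $Q_*\ge\bar q$, then $T>\tau$ and the observation is censored. In both models, the observation is therefore generated from $(\min(Q_*,\bar q),Z,W)$ by the same Markov kernel. For this triple, the likelihood ratio $dP_1/dP_2$ is $1+\varrho(Q_*)$ on $\{Q_*<\bar q\}$ and $1$ elsewhere. By (D.6), the laws of one observation satisfy
$$\chi^2(P_1,P_2)\lesssim\gamma^2h=\epsilon^4h^{4s+1}.$$

For (i), take $h=n^{-1/(4s+1)}$. The $\chi^2$ divergence between the laws of the samples is at most $\exp(C_4\epsilon^4)-1$ for a constant $C_4$. Fix $\epsilon$ so small that their total variation distance is at most $1/3$. The two error probabilities of any test then sum to at least $2/3$ (Tsybakov, 2009, Chapter 2). The treatment coefficients differ by $\gamma=\epsilon^2n^{-2s/(4s+1)}$. So under one of the two models, any estimator errs by at least $\gamma/2$ with probability at least $1/3$.

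For (ii), take $h=0$. Then $\gamma=0$ and $\varrho=0$, so the observations have the same law under $P_1$ and $P_2$. On $[0,\tau]$, however, $\Lambda_1-\Lambda_*=\epsilon\operatorname{Re}\Lambda_*^{1+\zeta}$, which vanishes on no interval. $\square$

*Proof of Corollary 5.1.* Taylor's theorem gives Assumption 3 uniformly on $\mathcal N$, with $\nu_k$ determined by the density $\partial_q^kf(0,z|w)/k!$. The covariance in Assumption 4 equals $E_0[g_c(e^{-V^\top\theta}-1)]$. It therefore varies by $O(\varsigma\|\theta\|)$ over $\mathcal N$, and Assumption 4 holds there for small $\varsigma$ and a larger $M$. On $\mathcal N$ one may take $\hat G=G$. Theorems 5.1 and 5.2 give the result. $\square$

## E Proof of Theorem 5.3

Here
$$\operatorname{Cov}_0(W,e^{-Z\theta})=\operatorname{Var}(W)\{\Pi_1(e^{-\theta})-\Pi_0(e^{-\theta})\}.$$
So Assumption 4 bounds $\operatorname{Var}(W)$ away from zero and gives $|\theta|\lesssim|\Pi_1(e^{-\theta})-\Pi_0(e^{-\theta})|$.

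Let $\Psi$ be $\hat\Psi$ with $F(t,z|w)=P(T\le t,Z=z|W=w)$ in place of $\hat F$. Put $\xi^0_k=\Lambda_0^{-1}(qe^{-k\beta_0})/q$. Choose $C_1$ so that $\xi^0\in[0,C_1]^{2L+1}$ for all small $q$. Since
$$\sum_zF(q\xi^0_{j+z},z|w)=P(Q\le qe^{-j\beta_0}|W=w),$$
we have $\Psi(\xi^0,\beta_0)=0$.

By Assumption 3, $\partial_tF(t,z|w)=l_0e^{z\beta_0}p_{wz}+O(t^{\min(s,1)})$. Write
$$u_k=l_0e^{k\beta_0}(\xi_k-\xi_k^0),\qquad x=e^{\beta_0-\beta},\qquad\Delta=\|u\|+|\beta-\beta_0| .$$
Then, uniformly on the parameter set,
$$e^{j\beta_0}\Psi_{jw}(\xi,\beta)=r_{jw}+O(q^{\min(s,1)}\Delta),\qquad r_{jw}=\sum_zp_{wz}u_{j+z}-(x^j-1).$$
The terms in $u$ cancel in the combination
$$\sum_{j=0}^L(p_{1j}r_{j0}-p_{0j}r_{j1})=\Pi_0(x)-\Pi_1(x).$$
Hence $|\beta-\beta_0|\lesssim\|r\|$. The Sylvester matrix has a bounded inverse, because its entries are bounded and $|\operatorname{Res}|\ge1/M$. The equations with $j<L$ therefore bound $u_0,\dots,u_{2L-1}$ by a multiple of $\|r\|$, and those with $j\ge1$ do the same for $u_1,\dots,u_{2L}$. Thus $\Delta\lesssim\|r\|$. For a sufficiently small fixed $q$ the remainder is absorbed, and
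$$|\beta-\beta_0|\lesssim\|\Psi(\xi,\beta)\| .$$

Half-lines form a Vapnik–Chervonenkis class and the weights $\delta/G$ are bounded on $[0,t_0]$. With the condition on $\hat G$, this gives $\sup\|\hat\Psi-\Psi\|=O_p(n^{-1/2})$. By the definition of the minimizer, $\|\Psi(\check\xi,\check\beta)\|\le2\sup\|\hat\Psi-\Psi\|$, and the theorem follows. $\square$
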